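# Free riding in multi-participant decision making: how many scenarios are drawn at equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several participants pool their scenarios in one convex program, the scenarios of each may also protect the others. If scenarios are costly, every participant will exploit this and draw as few as it can. We ask how many are then drawn altogether.

We consider robustly feasible convex programs with $n$ variables on a compact domain. Each of $M$ participants chooses, possibly at random, the mean of a Poisson number of scenarios, and requires its expected violation probability to be at most $\epsilon$. Acting in isolation, they may need about $Mn/\epsilon$ scenarios, while under coordination $n/\epsilon$ always suffice. We prove that Nash equilibria exist and that each draws on average at most $(n/\epsilon)\min\{M,\sqrt n+2\}$ scenarios. For $n\ge300$ and $\epsilon\le1/16$, there are linear programs in which every equilibrium reaches this bound up to a universal constant.

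**Keywords:** Scenario approach, multiple participants, Nash equilibrium, sample complexity.

## 1 Introduction

We consider $M$ participants who must agree on one decision $x$. They share a cost, but each has its own description $(\Delta_j,\mathrm{Prob}_j)$ of the uncertain environment:

$$\min_{x\in\mathcal X\subseteq R^n}c^Tx\quad\text{subject to}\quad V_j(x)\doteq\mathrm{Prob}_j\{f_j(x,\delta)>0\}\le\epsilon,\quad j=1,\dots,M.\tag{1}$$

In the scenario approach, participant $j$ draws $N_j$ independent samples from $\mathrm{Prob}_j$, and the decision $\hat x$ solves

$$\min_{x\in\mathcal X}c^Tx\quad\text{subject to}\quad f_j(x,\delta_j^{(i)})\le0,\quad i=1,\dots,N_j,\quad j=1,\dots,M.\tag{2}$$

This setting appears in Section 2.3 of (M.C. Campi and G. Calafiore 2004). Those authors observed that the participants help each other, sometimes to the point that one needs no scenarios at all, although the direction of the help may be unknown in advance.

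Later work has sharpened the guarantees for (2), see (G. Schildbach, L. Fagiano and M. Morari 2013), (A. Falsone et al. 2020) and (S. Garatti et al. 2026). Without structural assumptions, these a-priori guarantees require order $n/\epsilon$ scenarios from each participant, hence order $Mn/\epsilon$ in all. The same is true of the guarantees on expected violation in (G. Schildbach et al. 2014). In collaborative classification a polylogarithmic overhead in $M$ suffices (A. Blum et al. 2017), but the output there is a majority vote, which has no counterpart in $\mathcal X$.

In these works the sample sizes are prescribed. A participant who pays for its own scenarios will draw fewer when it is helped, and in doing so it withdraws its help from the others. Games of this kind were introduced for federated learning in (A. Blum et al. 2021), where equilibria are shown to cost, in some instances, order $\sqrt M$ times the optimum.

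### 1.1 A question on selfish participants

To our knowledge, the following question has not been studied for scenario programs.

> If every participant draws only the scenarios that it needs, given what the others draw, how many scenarios are drawn in total?

We answer it for Poisson sample sizes and requirements on the expected violation. The worst-case total has order $(n/\epsilon)\min\{M,\sqrt n\}$. Thus free riding can cancel the benefit of pooling among the first $\sqrt n$ participants, but no number of further participants can push the total beyond order $n^{3/2}/\epsilon$. The upper bound comes from a Cramér–Rao inequality, and the lower bound from a critical random walk.

## 2 The Scenario-Drawing Game

**Assumption 1.** *The set $\mathcal X$ is compact and convex, each $f_j(\cdot,\delta)$ is convex and continuous, and some point of $\mathcal X$ satisfies all constraints of all participants.* ⋆

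Ties in (2) are broken by least Euclidean norm. As is customary, measurability of the quantities involved is assumed.

A participant who chooses the *rate* $\lambda_j\ge0$ receives a Poisson number $N_j$ of scenarios with mean $\lambda_j$. One may think of $\lambda_j$ as the time spent observing the environment.

**Definition 1 (Strategy, expense and risk).** A *strategy* is a probability distribution for $\lambda_j$, and a *fixed rate* is a point mass. The participants draw their rates and scenarios independently. The *expense* of participant $j$ is $E\lambda_j=EN_j$, and its *risk* is $EV_j(\hat x)$. ⋆

**Definition 2 (Equilibrium).** Given the strategies of the others, a strategy is *admissible* if it gives its owner risk at most $\epsilon$. An *equilibrium* is a choice of strategies in which each has the least expense among the admissible ones. ⋆

We first record what coordination achieves.

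**Theorem 1.** *Under Assumption 1, there are fixed rates with $\sum_j\lambda_j\le n/\epsilon$ for which every participant has risk at most $\epsilon$.* ⋆

The next two theorems are the main result.

**Theorem 2.** *Under Assumption 1, an equilibrium exists, and every equilibrium satisfies*

$$\sum_{j=1}^ME\lambda_j\le\frac n\epsilon\min\{M,\ \sqrt n+2\}.\tag{3}$$

⋆

**Theorem 3.** *For all $n\ge300$, $M\ge1$ and $\epsilon\le1/16$, there is a linear program satisfying Assumption 1 in which every equilibrium has*

$$\sum_{j=1}^ME\lambda_j\ge\frac n{70\,\epsilon}\min\Big\{M,\ \frac{\sqrt n}{18}\Big\}.\tag{4}$$

⋆

The proofs are in Section 3.

### 2.1 Discussion on the main result

*Remark 1 (Sharpness of Theorem 1).* Minimize $\sum_ix_i$ on $[0,1]^n$, and let every scenario impose $x_i\ge U$, with $i$ and $U\in[0,1]$ uniform. At total rate $nt$, each risk is $(1-e^{-t})/t\ge1/(1+t)$. By Jensen's inequality, admissible strategies have total expense at least $(1-\epsilon)n/\epsilon$. ⋆

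*Remark 2 (Why randomization matters).* At an equilibrium made of fixed rates, every paying participant has risk exactly $\epsilon$, and Lemma 2 below bounds the total by $n/\epsilon$.

Now suppose that a participant's risk stays near $2\epsilon$ up to some rate, and then falls almost to zero. Its cheapest strategy is to toss a coin between drawing nothing and drawing just enough to pass the fall. In either case it holds few support constraints, so many participants can behave in this way at once. What limits their number is that the fall cannot be arbitrarily steep (Lemma 3). ⋆

*Remark 3 (Scope).* Bound (3) needs no non-degeneracy or VC-dimension hypothesis. It does use Poisson sampling, and we do not claim it for arbitrary distributions of $N_j$. In Theorem 3, one scenario may impose exponentially many linear inequalities. The constants have not been optimized. ⋆

### 2.2 Coordination without knowledge of the probabilities

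The rates in Theorem 1 depend on the problem. When decisions are repeated, nearly the same total can be reached without this knowledge.

In each period $i=1,2,\dots$, the participants face a problem in $n$ variables that satisfies Assumption 1 and may depend arbitrarily on the past. They draw fresh scenarios at rates $\lambda_{j,i}$ and implement the solution. Participant $j$ then meets a new sample from its current distribution, independent of these scenarios. It sets $b_{j,i}=1$ if its constraint is violated and $b_{j,i}=0$ otherwise, and updates

$$\lambda_{j,1}=0,\qquad\lambda_{j,i+1}=\max\{0,\ \lambda_{j,i}+\sigma(b_{j,i}-\epsilon)\}.\tag{5}$$

**Theorem 4.** *Let $\epsilon\le1/2$, $0<\sigma\le1/\epsilon$ and $T\ge1/\epsilon$. Under (5),*

$$\frac1T\sum_{i\le T}\sum_jE\lambda_{j,i}\le\frac n\epsilon+\sigma M.$$

*Moreover, for each $j$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

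$$\sum_{i\le T}b_{j,i}\le\epsilon T+\frac{2n}{\sigma\epsilon}+\ln\frac{25}{\epsilon\beta}.$$

⋆

Rule (5) is a virtual queue (M.J. Neely 2010), and resembles adaptive conformal inference (I. Gibbs and E. Candès 2021). Our addition is the bound on the total number of scenarios. We do not claim that following (5) is an equilibrium.

### 2.3 Requirements with high confidence

Suppose instead that each participant requires $V_j(\hat x)\le\epsilon$ with probability at least $1-\beta$. By Markov's inequality and Theorem 1 at level $\epsilon\beta$, a total rate $n/(\epsilon\beta)$ suffices. The factor $1/\beta$ cannot be avoided in a bound independent of $M$.

**Theorem 5.** *Let $n\ge6$, and let $k\le M$ be a positive integer with $k<1/(2\beta)$. There is a linear program satisfying Assumption 1 in which any fixed rates that meet this requirement for all participants have $\sum_j\lambda_j\ge k(n-5)/\epsilon$.* ⋆

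For $\beta<1/(2M)$, therefore, even a fully informed coordinator may need about $Mn/\epsilon$ scenarios. This is why the game is posed in terms of expected violation.

## 3 Technical preliminaries and proofs

### 3.1 Preliminaries

The first lemma is the support-constraint theorem of (M.C. Campi and G. Calafiore 2004).

**Lemma 1.** *Every finite set $S$ of scenarios has a subset $B$ of at most $n$ elements such that all sets between $B$ and $S$ have the same solution.* ⋆

**Proof.** Assume $|S|>n$. The points of $\mathcal X$ strictly preferred to $\hat x$, by cost and then by norm, form a convex set $C$. This set and the constraint sets have no common point, so by Helly's theorem some $n+1$ of them have none. One of these is $C$, since all constraint sets contain $\hat x$. The other $n$ give $B$. ⋆

**Definition 3 (Support scenario).** A scenario is a *support scenario* if its removal changes the solution or, equivalently, if the solution computed without it violates it. We write $s_j$ for the number of support scenarios of participant $j$. ⋆

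Support scenarios belong to $B$, so $\sum_js_j\le n$.

Fix the strategies and a participant $j$. Let $E_\lambda$ denote expectation when $j$ uses the fixed rate $\lambda$ and the others keep their strategies, and set $v(\lambda)=E_\lambda V_j(\hat x)$. Risks are continuous in the rates, being Poisson averages of bounded quantities.

The next lemma is a Poisson form of the sampling lemma (B. Gärtner and E. Welzl 2001).

**Lemma 2.** $\lambda v(\lambda)=E_\lambda s_j\le n$. ⋆

**Proof.** Exchangeability gives $E[s_j\mid N_j=N]=N\,E[V_j(\hat x)\mid N_j=N-1]$. Average over $N$, using $N\Pr\{N_j=N\}=\lambda\Pr\{N_j=N-1\}$. ⋆

We now bound the speed at which a risk can fall.

**Lemma 3.** *There are functions $I_1,\dots,I_M$ with $\sum_jEI_j(\lambda_j)\le n$ such that, for every $j$ and $\lambda>0$, we have $\lambda v(\lambda)\le I_j(\lambda)$ and*

$$\limsup_{\theta\downarrow0}\ \lambda\,\frac{v((1-\theta)\lambda)-v(\lambda)}\theta\le(\sqrt n+1)\,I_j(\lambda).\tag{6}$$

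⋆

We prove this first under the following assumption, which is removed in Appendix A.

**Assumption 2.** *For all sample sizes, with probability one, the support scenarios alone give the solution $\hat x$.* ⋆

**Proof.** Take $I_j(\lambda)=E_\lambda s_j$. By Lemmas 1 and 2, only (6) needs proof. Put $W=\lambda V_j(\hat x)$.

Color each scenario of $j$ red independently with probability $\theta$, and let $x'$ be the solution without the red scenarios. It has the law of $\hat x$ at rate $(1-\theta)\lambda$. Let $G$ be the event that $x'$ satisfies all red scenarios, which is the event $x'=\hat x$.

The red scenarios form an independent Poisson sample, so given $x'$ the event $G$ has probability $e^{-\theta\lambda V_j(x')}$. Given the whole uncolored sample, it has probability $(1-\theta)^{s_j}$, by Assumption 2. For bounded measurable $g$, computing $E[g(x')e^{\theta\lambda V_j(x')}1_G]$ in these two ways yields

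$$E_{(1-\theta)\lambda}\,g(\hat x)=E_\lambda[g(\hat x)R_\theta],\qquad R_\theta\doteq(1-\theta)^{s_j}e^{\theta W}.\tag{7}$$

Since $s_j\le n$ and $W\le\lambda$,

$$R_\theta=1+\theta(W-s_j)+\frac{\theta^2}2\big((W-s_j)^2-s_j\big)+O(\theta^3),\tag{8}$$

with a constant depending only on $n$ and $\lambda$. Taking $g=1$ in (7) shows that $E_\lambda(W-s_j)^2=I_j(\lambda)$. Also $E_\lambda s_j^2\le nI_j(\lambda)$, so the triangle inequality gives

$$E_\lambda W^2\le(\sqrt n+1)^2I_j(\lambda).\tag{9}$$

Taking $g=\lambda V_j$ identifies the left side of (6) with $E_\lambda[W(W-s_j)]$. The Cauchy–Schwarz inequality concludes the proof. ⋆

Identity (7) and its variance consequence are familiar for Poisson stopping sets, see (S. Zuyev 1999) and (N. Baldin and M. Reiß 2016). The last step is the Cramér–Rao argument. It parallels the bound on the influence of monotone decision trees in (R. O'Donnell and R. Servedio 2007).

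### 3.2 Proof of Theorem 1

Let $r_j$ be the risk of $j$ as a function of the fixed rates, and put $\Lambda=2n/\epsilon$. By Brouwer's theorem, the map

$$\lambda_j\mapsto\min\{\Lambda,\max\{0,\lambda_j+r_j-\epsilon\}\},\qquad j=1,\dots,M,$$

has a fixed point in $[0,\Lambda]^M$. There, $r_j>\epsilon$ would force $\lambda_j=\Lambda$, contradicting Lemma 2. Moreover, $r_j<\epsilon$ forces $\lambda_j=0$. Hence all risks are at most $\epsilon$, and $\epsilon\sum_j\lambda_j=\sum_j\lambda_jr_j=\sum_jEs_j\le n$. ⋆

### 3.3 Proof of Theorem 2

**Best responses.** A best response minimizes $E\lambda_j$ subject to $Ev(\lambda_j)\le\epsilon$. This problem is linear in the strategy. It is strictly feasible, since $v(2n/\epsilon)\le\epsilon/2$. If $\bar\lambda$ is its optimal value, Lagrange duality gives $\mu\ge0$ such that

$$\lambda+\mu v(\lambda)\ge m\doteq\bar\lambda+\mu\epsilon\tag{10}$$

for all available rates $\lambda$, with equality almost surely under a best response.

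**Existence.** Restrict the rates to $[0,4n/\epsilon]$. The strategy sets are then convex and weakly compact, and risks and expenses are continuous. Strict feasibility makes the set of admissible strategies depend continuously on the other strategies. By the maximum theorem and the fixed-point theorem of (I.L. Glicksberg 1952), the restricted game has an equilibrium.

At $\lambda=2n/\epsilon$, (10) gives $m\le2n/\epsilon+m/2$, so $m\le4n/\epsilon$. Thus (10) holds for all larger rates too, and the equilibrium is one of the unrestricted game.

**The bound.** Consider any equilibrium. The fixed rate $n/\epsilon$ is always admissible, which gives the bound $Mn/\epsilon$.

Take a participant with $\bar\lambda>0$. Then (10) at $\lambda=0$ shows that $\mu>0$. Let $\lambda>0$ be a rate at which (10) is an equality. Comparing it with the rate $(1-\theta)\lambda$,

$$\frac{v((1-\theta)\lambda)-v(\lambda)}\theta\ge\frac\lambda\mu=\frac m\mu-v(\lambda)\ge\epsilon-v(\lambda).$$

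By Lemma 3,

$$\epsilon\lambda\le\lambda v(\lambda)+(\sqrt n+1)I_j(\lambda)\le(\sqrt n+2)I_j(\lambda).$$

This holds almost surely at $\lambda=\lambda_j$, trivially so when $\lambda_j=0$. Taking expectations and summing over $j$ proves (3). ⋆

### 3.4 Proof of Theorem 3

Suppose that scenarios come in finitely many types. A *questionnaire* asks at most $n$ questions of the form "has a scenario of type $A$ been drawn?", choosing each type from the previous answers.

**Lemma 4.** *For every questionnaire there is a linear program in $n$ variables, satisfying Assumption 1, whose solution violates exactly the types that received the answer no.* ⋆

**Proof.** Pad the questionnaire to length $n$ with questions about a type that never occurs, and encode yes as 1. For $p\in\{0,1\}^{\ell-1}$, let $A(p)$ be the type asked about after the answers $p$.

Minimize $\sum_\ell4^{-\ell}x_\ell$ on $[0,1]^n$. A scenario of type $A$ imposes, for all $\ell$ and $p\in\{0,1\}^{\ell-1}$ with $A(p)=A$,

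$$x_\ell+\sum_{i<\ell}|x_i-p_i|\ge1.$$

These inequalities are linear on the cube. The string $z$ of true answers violates one of them exactly when $p$ is a prefix of $z$ and $z_\ell=0$. So $z$ is feasible and violates exactly the stated types. The string obtained when all types are drawn satisfies every constraint.

It remains to show that $z$ is the only optimum. Let $x$ be feasible and put $e_\ell=|x_\ell-z_\ell|$. If $z_\ell=1$, a sampled constraint gives $e_\ell\le\sum_{i<\ell}e_i$. Hence

$$\sum_{\ell:\,z_\ell=1}4^{-\ell}e_\ell\le\tfrac13\sum_\ell4^{-\ell}e_\ell.$$

The cost of $x$ therefore exceeds that of $z$ by at least $\frac13\sum_\ell4^{-\ell}e_\ell$. ⋆

A general representation of decision rules by linear programs is given in (G.C. Calafiore 2026). Here we need the dimension to equal the number of questions.

**The instance.** Let $H=\lfloor(n-1)/2\rfloor\ge149$. A scenario of participant $j$ has type $(j,0)$ with probability $4\epsilon$, and each of the types $(j,1),\dots,(j,H)$ with probability $12\epsilon/H$. Otherwise it imposes nothing.

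The questionnaire examines participants $1,2,\dots$ in turn, starting a new one only if at most $H$ questions have been asked so far. Participant $j$ is examined as follows.

1. Ask about type $(j,0)$. If the answer is no, end the examination.
2. Otherwise set a counter to 1 and ask about $(j,1),(j,2),\dots$. Raise the counter by one at each no, and lower it by one at each yes. End when it reaches zero or the $H$ types are exhausted.

At most $2H+1\le n$ questions are asked in all.

**One examination.** Write $t=12\epsilon\lambda_j/H$. The types are absent independently, $(j,0)$ with probability $q=e^{-Ht/3}$ and each of the others with probability $p=e^{-t}$.

Let $\tau$ be the length of step 2 when it is run. By Wald's identity, it produces $pE\tau$ negative answers on average. Put $g(t)=pE\tau/H$. Given that $j$ is examined, its expected violation is $12\epsilon\,\phi(t)$ and the expected number of its questions is $Q(t)$, where

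$$\phi(t)=\frac q3+(1-q)g(t),\qquad Q(t)=1+(1-q)E\tau.$$

We compare $\phi$ with the line $L(t)=\frac13(1-t/\ln2)$, and claim that

$$\phi(0)=L(0),\qquad\phi(\ln2)\le H^{-1/2},\qquad\phi\ge L,\qquad Q\le2\sqrt H+4H(\phi-L).\tag{11}$$

The first relation is immediate. At $t=\ln2$ the counter is a symmetric random walk. It survives $i$ steps with probability $\binom i{\lfloor i/2\rfloor}2^{-i}\le(i+1)^{-1/2}$, so $E\tau\le2\sqrt H-1$. Thus

$$\phi(\ln2)\le\tfrac13\,2^{-H/3}+H^{-1/2}-\frac1{2H}\le H^{-1/2}.$$

Since $E\tau$ increases with $p$, we also have $Q(t)\le2\sqrt H$ for all $t\ge\ln2$. For these $t$, $\phi\ge0\ge L$.

For $t<\ln2$, the unstopped walk avoids zero forever with probability $(2p-1)/p$. Therefore

$$g(t)\ge2e^{-t}-1\ge\ln2-t\ge2L(t).$$

As $L\le1/3$, it follows that $\phi\ge L+(1-q)g/2$. Finally $E\tau\le2Hg$, so $Q\le1+4H(\phi-L)$. This proves (11).

**The equilibria.** Fix an equilibrium, let $t_j$ be the rescaled random rate of $j$, and let $\gamma_j$ be the probability that $j$ is examined. That event depends only on earlier participants. Hence a strategy of $j$ is admissible exactly when $12\gamma_jE\phi(t_j)\le1$.

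Suppose $\gamma_j\ge1/2$, and put $y=1/(12\gamma_j)\in[1/12,1/6]$. There is $\bar t\in[0,\ln2]$ with $L(\bar t)=y-H^{-1/2}$. By (11), the strategy on $\{0,\ln2\}$ with mean $\bar t$ is admissible. So $Et_j\le\bar t$, and

$$y-H^{-1/2}\le L(Et_j)=EL(t_j)\le E\phi(t_j)\le y.$$

The bound $L(Et_j)\le1/6$ gives $Et_j\ge\frac12\ln2$. The bound $E(\phi-L)(t_j)\le H^{-1/2}$, together with (11), controls the number of questions. We obtain

$$E\lambda_j\ge\frac{H\ln2}{24\epsilon},\qquad EQ(t_j)\le6\sqrt H.\tag{12}$$

If (12) holds for all participants before $j$, Markov's inequality gives $1-\gamma_j\le6(j-1)/\sqrt H$. By induction, (12) holds for every $j\le\min\{M,1+\sqrt H/12\}$.

For $n\ge300$ we have $H\ln2/24\ge n/70$ and $\sqrt H/12\ge\sqrt n/18$, and (4) follows. ⋆

### 3.5 Proof of Theorem 4

Drop the index $j$. By (5),

$$\sum_{i\le T}b_i\le\epsilon T+\lambda_{T+1}/\sigma.\tag{13}$$

Since $(b_i-\epsilon)^2=(1-2\epsilon)b_i+\epsilon^2$, the right side of (13) also bounds $\sum_i(b_i-\epsilon)^2$. Squaring (5) and summing therefore gives

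$$2\sigma\sum_{i\le T}\lambda_i(\epsilon-b_i)\le\sigma^2\epsilon T+\sigma\lambda_{T+1}-\lambda_{T+1}^2\le\sigma^2(\epsilon T+\tfrac14).$$

Lemmas 1 and 2, applied given the past, yield $E\sum_j\lambda_{j,i}b_{j,i}\le n$. Summing over $j$ and using $\epsilon T\ge1$ proves the first claim.

Next put $Z_i=e^{\lambda_i/\sigma}$ and $A=e^{1+2n/(\sigma\epsilon)}$. If $\lambda_i<2n/\epsilon$, then $Z_{i+1}\le A$. Otherwise no truncation occurs in (5), and by Lemma 2 the conditional mean of $b_i$ is at most $\epsilon/2$. The conditional mean of $Z_{i+1}/Z_i$ is then at most $e^{-\epsilon}(1+(e-1)\epsilon/2)\le e^{-\epsilon/8}$.

Hence $EZ_{i+1}\le e^{-\epsilon/8}EZ_i+A$, so $EZ_i\le9A/\epsilon$ for all $i$. Markov's inequality and (13) prove the second claim. ⋆

### 3.6 Proof of Theorem 5

Let $d=n-4$, let $K$ be a large multiple of $k$, and let $\rho(\ell)\in\{1,\dots,k\}$ be congruent to $\ell$ modulo $k$. The variables are $(u_1,u_2,r_1,r_2,y)$, the cost is $u_2$, and

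$$\mathcal X=\mathrm{conv}\{P_0,\dots,P_K\}\times[0,2]^d,\qquad P_\ell=(\ell,\ell^2,\rho(\ell),\rho(\ell)^2).$$

A scenario of participant $j$ imposes $u_1\ge\ell$, where the label $\ell$ is uniform on $\{1,\dots,K\}$. Independently, with probability $\epsilon$, it is *marked* and also imposes

$$|a^T(y-\mathbf 1)|\le d\,(r_2-2jr_1+j^2),$$

with $a$ uniform on $[-1,1]^d$. The point $(P_K,\mathbf 1)$ satisfies all constraints.

Let $\ell^*$ be the largest label drawn. By strict convexity of the square, the first four coordinates of the solution equal $P_{\ell^*}$. The marked constraints of participant $j=\rho(\ell^*)$ become equations, and those of the others become void.

Suppose that this participant has $D_j<d$ marked scenarios. Almost surely their vectors $a$ do not span $\mathbf 1$, so the least-norm solution has $y\ne\mathbf 1$. A new marked scenario is then violated almost surely. If also $\ell^*<K$, some unmarked scenarios are violated too, and $V_j(\hat x)>\epsilon$.

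Given a total of $N\ge1$ scenarios, $\Pr\{\ell^*=\ell\}$ is nondecreasing in $\ell$ and at most $N/K$. So each residue class, with $K$ excluded, has probability at least $1/k-2N/K$. If $N=0$, every $V_j$ equals one. Thus, for $j\le k$,

$$\Pr\{V_j(\hat x)>\epsilon\}\ge\frac1k\Pr\{D_j\le n-5\}-\frac2K\sum_i\lambda_i.$$

If $\sum_i\lambda_i<k(n-5)/\epsilon$, then for some $j\le k$ the Poisson variable $D_j$ has mean below $n-5$. Consequently $\Pr\{D_j\le n-5\}\ge1/2$. The right side is then at least $1/(2k)-2kn/(\epsilon K)$, which exceeds $\beta$ for large $K$. ⋆

## 4 A numerical example

Take $n=100$, $M=1000$ and $\epsilon=0.05$. The expected total numbers of scenarios are as follows.

| Regime | Total |
|---|---|
| Each participant uses the safe rate $n/\epsilon$ | 2,000,000 |
| Any equilibrium (Theorem 2) | at most 24,000 |
| Rule (5) with $\sigma=1$, averaged over $T\ge20$ periods (Theorem 4) | at most 3,000 |
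| Coordination (Theorem 1) | at most 2,000 |

The equilibrium figure is unchanged if $M$ is increased. If the participants instead require confidence $1-10^{-4}$, Theorem 5 gives a problem in which fixed rates must add up to at least 1,900,000.

## A Removing the assumption of non-degeneracy

We prove Lemma 3 without Assumption 2 by relaxing the constraints at random, a device borrowed from (M.C. Campi and S. Garatti 2008).

Attach to each scenario an independent $U$, uniform on $[0,1]$. For $\zeta,\eta>0$, minimize $c^Tx+\zeta\|x\|^2$ subject to the sampled constraints $f_j(x,\delta)\le\eta U$. A tilde denotes quantities of this program, to which the arguments of Section 3.1 apply unchanged.

This program satisfies Assumption 2. The solution computed without a given scenario is independent of that scenario's $U$. So, almost surely, every non-support constraint holds strictly. By convexity and continuity, all such constraints can be removed together without changing the solution.

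By compactness, $\tilde x\to\hat x$ if first $\eta\downarrow0$ and then $\zeta\downarrow0$. We take limits in this order, along sequences, and define

$$I_j(\lambda)=\liminf E_\lambda\tilde s_j.$$

Fatou's lemma gives $\sum_jEI_j(\lambda_j)\le n$.

If $f_j(\hat x,\delta)>0$, then eventually $f_j(\tilde x,\delta)>\eta$. Hence $W\le\liminf\tilde W$. Lemma 2, (9) and Fatou's lemma now give

$$\lambda v(\lambda)\le I_j(\lambda),\qquad E_\lambda W^2\le(\sqrt n+1)^2I_j(\lambda).\tag{14}$$

For continuous $g$ and $\theta\le1/2$, apply (7), (8) and Cauchy–Schwarz to the perturbed program, and pass to the limit. This yields

$$E_{(1-\theta)\lambda}\,g(\hat x)-E_\lambda g(\hat x)\le\sqrt{E_\lambda g(\hat x)^2}\,\Big(\theta\sqrt{I_j(\lambda)}+C\theta^2\Big),$$

where $C$ depends only on $n$ and $\lambda$. Continuous functions are dense in $L^2$ of the sum of the two laws of $\hat x$, so the inequality extends to bounded measurable $g$. Taking $g=\lambda V_j$, using (14) and letting $\theta\downarrow0$ gives (6). ⋆
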